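\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathcal K}
\newcommand{\ee}{\mathbf e}
\newcommand{\str}{\mathrm{str}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[Limits of path controls for the transition kernel]{Limits of path controls for the transition kernel of stochastic lattice dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hannani, Phung, Tran and Tr\'elat control the transition kernel of a harmonic lattice of dimension $d\ge2$ by exchanging momentum along monotone lattice paths, and leave open which kernels can be achieved. We prove sharp limitations for all linear conservative noises in which each Wiener process acts on a single such path. This class contains their dual indices controls. The supports of the limiting scattering rates are exactly the nonempty closed symmetric unions of rational hyperplanes. Near a regular isofrequency surface with nonvanishing Gaussian curvature, the largest fraction of the rate that can be placed in a frequency band of width $\delta$ is of order $\delta^{1/2}$ for $d=2$, $\delta\log(1/\delta)$ for $d=3$, and $\delta$ for $d\ge4$. The logarithm is attained by random paths and not by straight ones. On specially constructed sets of wave numbers, paths of length $N$ outperform straight paths of any length by a factor $N^{1-o(1)}$, and this exponent is optimal.
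\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Harmonic lattices with a weak conservative noise are a standard substitute for anharmonic crystals in the study of energy transport. The Hamiltonian is
\[
H(\beta,\alpha)=\frac12\sum_{n\in\Z^d}|\alpha_n|^2+\frac12\sum_{n,n'\in\Z^d}\sigma_{n-n'}\,\beta_n\cdot\beta_{n'},
\]
where $\beta_n,\alpha_n\in\R^d$ are displacements and momenta. The noise mixes the momenta of nearby particles and conserves total momentum and energy. Basile, Olla and Spohn \cite{BOS} proved that the kinetic limit of the Wigner distribution solves a linear Boltzmann equation, whose scalar form is
\[
\partial_tW(x,k,t)+\frac1{2\pi}\nabla\omega(k)\cdot\nabla_xW(x,k,t)=\int_{\T^d}\K(k,k')\big(W(x,k',t)-W(x,k,t)\big)\,dk'.
\]
Here $\omega$ is the dispersion relation and $\K$ is the transition kernel. A phonon of wave number $k$ is scattered at the rate $R(k)=\int\K(k,k')\,dk'$.

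Hannani, Phung, Tran and Tr\'elat \cite{HPTT} regard the noise as a control and $\K$ as the target. For $d\ge2$ their construction is built on monotone lattice paths. In their \emph{dual indices expansion}, each path of length $N$ has its own coefficients and its own Wiener process, so the number of parameters grows exponentially with $N$. They describe a family of achievable kernels for $d=1$ and leave the corresponding question open for $d\ge2$.

We ask how far a construction on paths can go. We allow any linear conservative exchange among the particles of a path, any number of independently driven paths, and any lengths. We call these noises \emph{path controls} and normalize them by $\int R=1$. We obtain three results for $d\ge2$.

\emph{Supports.} A nonempty closed set is the support of a limit of rates if and only if it is symmetric and is a union of rational hyperplanes (Theorem \ref{thm:support}). The sections of the support of a limit of kernels are also unions of rational hyperplanes. Hence, unless $\omega$ is constant on such a hyperplane, path controls cannot approximate an elastic kernel, such as the one produced by random masses \cite{LS}, even in the weak topology.

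\emph{Frequency bands.} For $d=2,3$ and every regular frequency, we determine up to constant factors the largest fraction of the rate that paths of length $N$ can place in a narrow band around that frequency (Theorem \ref{thm:band}). For $d\ge4$ we do so when the isofrequency surface has nonvanishing Gaussian curvature, and up to a logarithm otherwise. When the curvature does not vanish, the answer for a band of width $\delta$ is
\[
\delta\sqrt n\quad(d=2),\qquad \delta\log n\quad(d=3),\qquad \delta\quad(d\ge4),\qquad\text{where } n=\min(N,\lfloor1/\delta\rfloor).
\]
For such bands and $d\ge4$, exponentially many parameters therefore gain only a constant factor over nearest neighbor exchanges. For $d=3$ straight paths also gain only a constant factor, while random paths gain the logarithm.

\emph{Arbitrary sets.} There are sets of wave numbers in which a path of length $N$ places almost all of its rate, while straight paths of any length place at most a fraction $N^{-1+o(1)}$ (Theorem \ref{thm:window}). The exponent cannot be improved.

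The lower bounds in the last two results are attained, up to constant factors, by controls that satisfy all the assumptions of \cite{HPTT}. The \emph{simple index} controls of \cite{HPTT} use a common noise for all paths through a site and are not path controls. We treat them separately in Proposition \ref{prop:HPTT}. We do not give a full description of the set of achievable kernels.

Let us indicate the closest earlier work. We know of no previous bounds of this kind for the controls of \cite{HPTT}. Theorem \ref{thm:support} rests on a gap lemma related to the theorems of Fabry and P\'olya. It is also related to the theorems of Szeg\H o and Helson, by which a sequence with finitely many values and a spectral gap is periodic; see Borichev, Sodin and Weiss \cite{BSW}. In our setting the values are arbitrary and only the support is constrained. The proof uses auxiliary polynomials, a counting argument that goes back to Jarn\'ik \cite{Ja}, and Beurling's gap theorem \cite{Ko}. The general upper bound in Theorem \ref{thm:band} uses the stationary set method of Basu, Guo, Zhang and Zorin-Kranich \cite{BGZZ}. The random path adapts Montgomery-Smith's Brownian counterexample to the endpoint Strichartz estimate \cite{MS}. The comparison of general paths with straight ones is a lattice analogue of the Mizohata--Takeuchi problem. For Theorem \ref{thm:window} we borrow from Cairo \cite{Ca} and Cairo and Zhang \cite{CZ} the use of weights built on progressions of high rank. Multiscale paths with few collinear points go back to Gerver \cite{Ge}.

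In the appendix we apply the results to the nearest neighbor lattice.

\section{The Setting}

\subsection{Preliminaries}
Throughout, $d\ge2$, $\T^d=\R^d/\Z^d$ and $\ee(t)=e^{2\pi it}$. The standard basis of $\R^d$ is $e_1,\dots,e_d$. For $f:\Z^d\to\C$ we write $\|f\|$ for the $\ell^2$ norm and
\[
\hat f(k)=\sum_xf(x)\ee(-k\cdot x).
\]
If $f$ has polynomial growth, $\hat f$ is a distribution on $\T^d$. Subsets of $\T^d$ are assumed measurable, $|E|$ is the measure of $E$, and $E$ is \emph{symmetric} if $E=-E$. The Fej\'er kernel is
\[
F_n(t)=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\ee(jt)=\frac{\sin^2(\pi nt)}{n\sin^2(\pi t)}.
\]
It satisfies $F_n(t)\ge4n/\pi^2$ for $|t|\le1/(2n)$.

As in \cite{BOS,HPTT}, the coupling $\sigma$ is real, even and exponentially decaying, and $\hat\sigma\ge0$. Thus $\hat\sigma$ is real analytic, and $\omega=\sqrt{\hat\sigma}$ is even and continuous.

\subsection{Notion of path}
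Following \cite{HPTT}, a \emph{path} is a sequence $\gamma=(\gamma_j)$ in $\Z^d$ whose steps belong to $\{\epsilon_1e_1,\dots,\epsilon_de_d\}$ for a fixed \emph{orientation} $\epsilon\in\{-1,1\}^d$. Its length is the number of steps. We identify $\gamma$ with its set of points. We have
\begin{equation}\label{eq:path}
\epsilon\cdot(\gamma_i-\gamma_j)=i-j,\qquad|\gamma_i-\gamma_j|_1=|i-j|.
\end{equation}
A path is \emph{straight} if it stays within distance $5d$ of a line. For every line $\R v$ there is a path that stays within distance $\sqrt d$ of it and contains all its lattice points. Indeed, when $v$ has nonnegative entries, one follows the integer parts $\lfloor tv\rfloor$ and makes simultaneous jumps one coordinate at a time. The other cases follow by reflection.

\subsection{Control setting}
An \emph{exchange} is a finitely supported array $A=(A(x,y))_{x,y\in\Z^d}$ of real $d\times d$ matrices such that
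\begin{equation}\label{eq:A}
A(y,x)=-A(x,y)^\top,\qquad\sum_xA(x,y)=0.
\end{equation}
A \emph{control} is a finite family of exchanges. Its vector fields and its perturbation operator are
\[
\lambda_n^A=\sum_{x,y}\big(A(x,y)\alpha_{n+y}\big)\cdot\nabla_{\alpha_{n+x}},\qquad O=\sum_A\sum_{n\in\Z^d}(\lambda_n^A)^2.
\]
Thus each pair $(A,n)$ has its own Wiener process. With $\hat A(k,k')=\sum_{x,y}\ee(k'\cdot y-k\cdot x)A(x,y)$, the transition kernel summed over polarizations and the scattering rate are
\begin{equation}\label{eq:K}
\K(k,k')=\frac12\sum_A\Big(\|\hat A(k,k')\|_{HS}^2+\|\hat A(k,-k')\|_{HS}^2\Big),\qquad R(k)=\int_{\T^d}\K(k,k')\,dk'.
\end{equation}
Section \ref{sec:kernel} derives this expression from $O$. All our results concern \eqref{eq:K}, and no kinetic limit theorem is used. Controls are always \emph{normalized} by $\int R=1$, which fixes the intensity of the noise.

\begin{definition}
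A \emph{path control of range $N$} is a control in which each exchange is supported in $\gamma\times\gamma$ for some path $\gamma$ of length at most $N$. It is \emph{straight} if all these paths are straight. For $E\subset\T^d$, we define
\[
\Lambda_N(E)=\sup\int_ER(k)\,dk,
\]
where the supremum is over path controls of range $N$. We define $\Lambda_N^\str(E)$ in the same way with straight path controls. For $N=\infty$, all finite ranges are allowed.
\end{definition}

\subsection{The controls of \cite{HPTT}}
A \emph{dual indices control} is made of exchanges
\[
A(x,y)=f(x)f(y)\,(e_ae_b^\top-e_be_a^\top),\qquad a\ne b,
\]
where $f$ is real, has zero sum, and is supported on a path $\gamma_0=0,\gamma_1,\dots,\gamma_N$. In the notation of \cite{HPTT}, $f(\gamma_j)=M^{a,b}_\gamma(j)$ for $j\ge1$. Such an exchange contributes $2|\hat f(k)|^2|\hat f(k')|^2$ to $\K$. A single $f$ therefore has the normalized rate
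\begin{equation}\label{eq:Rf}
R=|\hat f|^2/\|f\|^2.
\end{equation}
Assumption (M1$''$) of \cite{HPTT} is met by adding the path $-\gamma$ with the same coefficients, which does not change \eqref{eq:Rf}. Assumption (M2$''$) is equivalent to
\begin{equation}\label{eq:M2}
f(\gamma_0)^2=\|f\|^2/2.
\end{equation}
We call a dual indices control \emph{admissible} if both assumptions hold.

A \emph{simple index control} acts on each component $a$ through the field
\begin{equation}\label{eq:simple}
\sum_{D\ne0}m_a(D)\Big(\big([\alpha_n]_a-[\alpha_{n+D}]_a\big)\frac\partial{\partial[\alpha_{n-D}]_a}+[\alpha_{n+D}]_a\frac\partial{\partial[\alpha_n]_a}\Big).
\end{equation}
Here $m_a(D)$ is the sum of the parameters $[M_\gamma(|D|_1)]_a$ over the paths through $D$. The assumptions of \cite{HPTT} say that $m=(m_a)$ is odd and that $m(D)=0$ or $m(2D)=0$ for each $D$.

\section{Main Results}

\subsection{Achievable supports}
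A \emph{limit kernel} is a weak-$*$ limit of measures $\K\,dk\,dk'$ coming from path controls of arbitrary ranges. A \emph{limit rate} is the marginal of a limit kernel. Both are probability measures.

A \emph{rational hyperplane} is a set $\{k\in\T^d:p\cdot k=\tau \bmod 1\}$ with $p\in\Z^d$ primitive and $\tau\in\R$. We call a closed set \emph{flat} if it is a union of rational hyperplanes. The empty set and $\T^d$ are flat.

\begin{theorem}\label{thm:support}
\begin{enumerate}[label=(\roman*)]
\item A nonempty closed set is the support of a limit rate if and only if it is symmetric and flat. Every such set is obtained with straight path controls.
\item If $\K_\infty$ is a limit kernel, then $\{k:(k,k')\in\supp\K_\infty\}$ is flat for every $k'$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:elastic}
If a closed set $E$ contains no rational hyperplane, then $\Lambda_\infty(E)<1$. If $\omega$ is constant on no rational hyperplane, then there are $c,\delta>0$ such that every path control, of any range, satisfies
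\[
\iint_{|\omega(k)-\omega(k')|>\delta}\K(k,k')\,dk\,dk'\ge c.
\]
\end{corollary}

The main step towards Theorem \ref{thm:support} is the following lemma.

\begin{lemma}\label{lem:gap}
Let $f:\Z^d\to\C$ have polynomial growth and be supported on a bi-infinite path. If $\hat f$ vanishes on a nonempty open set, then $f$ is supported on finitely many parallel lines, and $\supp\hat f$ is flat.
\end{lemma}

\subsection{Frequency bands}
A frequency $\Omega>0$ is \emph{regular} if $\Sigma=\{\omega=\Omega\}$ is nonempty and $\nabla\omega\ne0$ on $\Sigma$. Put
\[
E_\delta=\{k:|\omega(k)-\Omega|\le\delta\}.
\]
We also view $\Sigma$ and $E_\delta$ as periodic subsets of $\R^d$. A \emph{slab of width} $r\in(0,1]$ is a set $\{k:|k-k_0|\le1,\ |v\cdot(k-k_0)|\le r\}$ with $|v|=1$. Let $w(r)$ be the supremum of the $(d-1)$-dimensional area of $\Sigma\cap T$ over all slabs $T$ of width $r$.

\begin{theorem}\label{thm:band}
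Let $\Omega$ be regular. There is $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$, $7\le N\le\infty$ and $n=\min(N,\lfloor1/\delta\rfloor)$, with constants that depend only on $d,\omega,\Omega$.
\begin{enumerate}[label=(\roman*)]
\item We have $\Lambda_N^\str(E_\delta)\asymp\delta\,n\,w(1/n)$ and $\Lambda_N(E_\delta)\lesssim\Lambda_N^\str(E_\delta)\log n$.
\item If $d=2$, or if $d=3$ and the Gaussian curvature of $\Sigma$ vanishes somewhere, then $\Lambda_N(E_\delta)\asymp\Lambda_N^\str(E_\delta)$.
\item If the Gaussian curvature of $\Sigma$ vanishes nowhere, then
\[
\Lambda_N(E_\delta)\asymp\begin{cases}\delta\sqrt n,&d=2,\\ \delta\log n,&d=3,\\ \delta,&d\ge4,\end{cases}
\qquad
\Lambda_N^\str(E_\delta)\asymp\begin{cases}\delta\sqrt n,&d=2,\\ \delta,&d\ge3.\end{cases}
\]
\end{enumerate}
All the lower bounds are attained by admissible dual indices controls.
\end{theorem}

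Without the path constraint, the supremum of $\int_{E_\delta}R$ is $1$. Indeed, in \eqref{eq:Rf} one can then let $\hat f$ approach the indicator function of $E_\delta$ in $L^2$.

\subsection{Arbitrary sets of wave numbers}
\begin{theorem}\label{thm:window}
For every $E$ and every finite $N$, we have $\Lambda_N(E)\le(N+1)\Lambda^\str_\infty(E)$. There are closed symmetric sets $G_N$ such that, as $N\to\infty$,
\[
\Lambda_N(G_N)=1-o(1),\qquad\Lambda_\infty^\str(G_N)\le N^{-1+o(1)}.
\]
Moreover, an admissible dual indices control of range $N$ achieves $\int_{G_N}R\ge1/4-o(1)$.
\end{theorem}

\subsection{The effect of the algebraic assumptions}
Theorem \ref{thm:support} describes the obstruction that comes from the paths alone. The algebraic form of the controls of \cite{HPTT} imposes further restrictions, which are elementary.

\begin{proposition}\label{prop:HPTT}
For each nonempty open set $U$ there is $c_U>0$ such that $\int_UR\ge c_U$ for all admissible dual indices controls and all simple index controls. Simple index controls also satisfy
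\[
\int_ER\le\frac13+\frac43|E|
\]
for every $E$. If $E$ is symmetric and $|E|>0$, the supremum of $\int_ER$ over simple index controls is at least $1/3$.
\end{proposition}

\section{Computation of the kernel}\label{sec:kernel}

The two conditions in \eqref{eq:A} say that $\lambda_n^A$ annihilates $\sum_x|\alpha_x|^2$ and $\sum_x\alpha_x$. Hence the noise conserves energy and momentum. We have $\hat A(k',k)=-\hat A(k,k')^*$ and, for finitely supported $\alpha$,
\[
\lambda_n^A\hat\alpha(k)=\int_{\T^d}\ee(n\cdot(k'-k))\,\hat A(k,k')\hat\alpha(k')\,dk'.
\]
We apply this formula twice and sum over $n$. The Leibniz rule and Parseval's identity give
\[
O|\hat\alpha(k)|^2=2\sum_A\int_{\T^d}\Big(|\hat A(k,k')\hat\alpha(k')|^2-|\hat A(k',k)\hat\alpha(k)|^2\Big)dk'.
\]
Summed over polarizations, the rate of transfer from $k'$ to $k$ is thus proportional to $\sum_A\|\hat A(k,k')\|_{HS}^2$. The momentum mode $\hat\alpha(k')$ is a combination, with weights of equal modulus, of the phonon amplitudes at $k'$ and $-k'$. As in \cite{BOS,HPTT}, this leads to the symmetrized expression \eqref{eq:K}. The kernel $\K$ is symmetric and even in each variable.

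For a finite path $\gamma$, put
\[
\Theta_\gamma(E)=\sup\Big\{\int_E|\hat f|^2:\ f:\gamma\to\C,\ \|f\|=1\Big\}.
\]
The next two lemmas reduce our problems to these quantities.

\begin{lemma}\label{lem:sum}
For a path control and a bounded function $h\ge0$, the function $k\mapsto\int\K(k,k')h(k')\,dk'$ is a finite sum $\sum_i|\hat f_i(k)|^2$, where each $f_i$ is supported on one of the paths of the control. In particular, $\int_ER\le\max_\gamma\Theta_\gamma(E)$, where the maximum is over these paths.
\end{lemma}

\begin{proof}
We may replace $h$ by its even part. The function is then the sum of the integrals $\int|\hat A_{ab}(k,k')|^2h(k')\,dk'$. Write $\hat A_{ab}(k,k')=\sum_{x\in\gamma}\ee(-k\cdot x)u_x(k')$ and expand the $u_x$ in an orthonormal basis of their span in $L^2(h\,dk')$. This proves the first claim. For $h=1$ we have $\sum_i\|f_i\|^2=1$, which gives the second.
\end{proof}

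\begin{lemma}\label{lem:adm}
Let $E$ be symmetric and let $\gamma$ be a path of length $n$.
\begin{enumerate}[label=(\roman*)]
\item If $g:\gamma\to\R$ has zero sum and $\|g\|=1$, then an admissible dual indices control of range $n+3$ satisfies $\int_ER\ge\frac14\int_E|\hat g|^2$.
\item If $\dist(E,0)\ge\eta>0$, then an admissible dual indices control of range $2n+5$ satisfies $\int_ER\ge c_d\eta^2\Theta_\gamma(E)$. It is straight if $\gamma$ stays within distance $\sqrt d$ of a line.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Extend $\gamma$ backwards by three points and give them the values $\pm(\sqrt2,-1/\sqrt2,-1/\sqrt2)$. The resulting function $f$ has zero sum and $\|f\|^2=4$, and it satisfies \eqref{eq:M2}. For one of the two signs the cross term in $\int_E|\hat f|^2$ is nonnegative, so that $\int_E|\hat f|^2\ge\int_E|\hat g|^2$. Translate the path so that it starts at $0$ and use \eqref{eq:Rf}.

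(ii) Since $E$ is symmetric, $\int_E|\hat g|^2$ is the sum of the corresponding integrals for the real and imaginary parts of $g$. Hence $\Theta_\gamma(E)$ is attained by a real $g$ with $\|g\|=1$. Put $L_0=\gamma_n-\gamma_0+\epsilon_1e_1$ and $L_a=L_0+\epsilon_ae_a$ for $1\le a\le d$. Each function $g_a=(g-g(\cdot-L_a))/\sqrt2$ has zero sum and norm $1$, and is supported on a path of length at most $2n+2$. On $E$,
\[
\sum_{a=0}^d|1-\ee(L_a\cdot k)|^2\ge\frac12\max_{1\le a\le d}|1-\ee(k_a)|^2\gtrsim\eta^2.
\]
So $\int_E|\hat g_a|^2\gtrsim\eta^2\Theta_\gamma(E)$ for some $a$, and we apply (i). If $\gamma$ stays within $\sqrt d$ of a line, the final path stays within $3\sqrt d+3\le5d$ of a line.
\end{proof}

\section{Proofs of the main results}

\subsection{An auxiliary polynomial}
For an integer $Q\ge2$, call a line in $\R^2$ a \emph{$Q$-line} if it has a primitive direction $(q,p)\in\Z^2$ with $0\le p\le q<Q$.

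\begin{lemma}\label{lem:poly}
For each $Q\ge2$, the following holds for all large integers $X$. Let $\Gamma=\{(j,y_j):|j|\le X\}\subset\Z^2$, where $y_0=0$ and $y_{j+1}-y_j\in\{0,1\}$. Then there is a real polynomial $P$ on $\R^2$ such that:
\begin{enumerate}[label=(\roman*)]
\item $P(0)=1$, $\deg P\le X^{0.96}$, and the absolute values of the coefficients of $P$ sum to at most $\exp(X^{0.96})$;
\item $P$ vanishes on $\Gamma$, except on the $Q$-lines through $0$ and at no more than $3X/Q$ other points.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=\lceil X^{1/10}\rceil$ and denote the coordinates by $(s,y)$.

\emph{Step 1: rich lines.} Call a line rich if it contains more than $X/b^2$ points of $\Gamma$. There are fewer than $3b^2$ rich lines, since $3b^2$ of them would cover at least $3X-9b^4>2X+1$ points. A rich line has a primitive direction $(q,p)$ with $0\le p\le q$. It contains at most $2X/q+1$ points of $\Gamma$, so $q\le3b^2$.

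A rich line that misses $0$ is the zero set of $1-(ps-qy)/c$ for some integer $c\ne0$. Let $P_1$ be the product of these factors. Then $P_1(0)=1$, $\deg P_1\le3b^2$, and the absolute values of its coefficients sum to at most $(1+6b^2)^{3b^2}$.

Now consider the points of $\Gamma$ that lie on rich lines through $0$ with $q\ge Q$. Two distinct such points $(s,y)$, $(s',y')$ with $|s|,|s'|\ge18b^4Q$ satisfy $|s-s'|\ge Q$. This is clear if they lie on the same line. Otherwise it follows from
\[
\frac1{9b^4}\le\Big|\frac ys-\frac{y'}{s'}\Big|\le\frac{2|s-s'|}{|s|}.
\]
So there are at most $2X/Q+O(b^4Q)$ such points.

\emph{Step 2: independence.} Let $S$ consist of $0$ and the points of $\Gamma$ that lie on no rich line. We claim that for each $z\in S$, some polynomial of degree at most $m=\lceil CX^{9/10}\rceil$ vanishes on $S\setminus\{z\}$ but not at $z$. Here $C$ is an absolute constant.

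We first count points on curves. Suppose that an irreducible complex curve of degree between $2$ and $b$ contains $M\ge2$ points of $\Gamma$, ordered by their first coordinate. At least half of the $M-1$ consecutive differences have first coordinate at most $4X/(M-1)$. These differences take $O(X^2/M^2)$ values. The curve is not a line, so it is not invariant under a nonzero translation. By B\'ezout's theorem, each value therefore occurs at most $b^2$ times. Hence $M\lesssim(bX)^{2/3}$. A line contains at most $X/b^2+1$ points of $S$. It follows that a nonzero polynomial of degree at most $b$ has at most
\begin{equation}\label{eq:curve}
b(X/b^2+1)+Cb(bX)^{2/3}\lesssim X^{9/10}
\end{equation}
zeros in $S$.

Start with $S'=S\setminus\{z\}$. Suppose that no nonzero polynomial of degree at most $b$ vanishes on $S'\cup\{z\}$. Then the evaluation at $z$ can be completed, by evaluations at points of $S'$, to a basis of the dual of the space of these polynomials. So one of them is nonzero at $z$ and vanishes at $\binom{b+2}2-1\ge b^2/2$ points of $S'$. Record it, delete these points from $S'$, and repeat. After at most $4X/b^2$ rounds the process stops, and then $|S'|$ is bounded by \eqref{eq:curve}. Multiply the recorded polynomials together, along with one linear factor for each remaining point, chosen to vanish there and not at $z$. This proves the claim.

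\emph{Step 3: size of the coefficients.} For $z=(s,y)\in S$, put $v_z=(s^iy^j)_{i+j\le m}$. By Step 2, these integer vectors are linearly independent. Their norms are at most $B=(m+1)X^m$. For $S'\subset S$, let $V(S')$ be the volume of the parallelepiped spanned by the $v_z$ with $z\in S'$. Its square is a positive integer, so
\[
1\le V(S')\le B^{2X+1}.
\]
Put $h=X^{19/20}$ and start with $S'=S$. As long as some $v_z$ with $z\in S'\setminus\{0\}$ is at distance less than $e^{-h}$ from the span of the other vectors indexed by $S'$, delete $z$. Each deletion multiplies $V(S')$ by more than $e^h$. So there are $O(X^{19/20}\log X)$ deletions.

For the final $S'$, the vectors of the dual basis in the span of the $v_z$ have norm at most $e^h$ for $z\ne0$. They are the coefficient vectors of polynomials $P_z$ with $P_z(z')=\delta_{z,z'}$ on $S'$. Then
\[
P_2=1-\sum_{z\in S'\setminus\{0\}}P_z
\]
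equals $1$ at $0$ and vanishes on $S'\setminus\{0\}$. The polynomial $P=P_1P_2$ satisfies (i) for large $X$. On $\Gamma$ it can be nonzero only at $0$, on rich lines through $0$, and at the points deleted in this step. This gives (ii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}
After reflections and a modulation, we may assume that the orientation is $\mathbf 1=(1,\dots,1)$ and that $\hat f=0$ on $(-2\rho,2\rho)^d$, where $0<\rho<1/4$. Put $s(x)=\mathbf 1\cdot x$. Fix a coordinate $a$ and put $\Pi(x)=(s(x),x_a)$. Choose $\eta\in(0,\rho/4]$ with $(4e/\eta)^\eta\le2^\rho$, and an integer $Q>6/\eta$.

\emph{Step 1: a dense line through each point of the support.} Take a point of $\supp f$ and translate it to $0$. Index the path so that $s(\gamma_j)=j$. Let $P$ be given by Lemma \ref{lem:poly} for $\Gamma=\{\Pi(\gamma_j):|j|\le X\}$, and put
\[
J=\{j:0<|j|\le X,\ P(\Pi(\gamma_j))\ne0\}.
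\]
We claim that $|J|>\eta X$ for all large $X$. Suppose instead that $|J|\le\eta X$ for arbitrarily large $X$. With $n=\lfloor\rho X\rfloor$, define
\[
u(x)=P(\Pi(x))\prod_{j\in J}\Big(1-\frac{s(x)}j\Big)\left(\frac{\sin(2\pi\rho s(x)/n)}{2\pi\rho s(x)/n}\right)^n.
\]
Then $u(0)=1$ and $u(\gamma_j)=0$ for $0<|j|\le X$. The $i$-th smallest of the numbers $|j|$, $j\in J$, is at least $i/2$. For $x$ on the path and $t=|s(x)|>X$, the three factors of $u$ are therefore bounded respectively by
\[
e^{o(X)}(t/X)^{X^{0.96}},\qquad\frac{(4t)^{|J|}}{|J|!}\le(4e/\eta)^{\eta X}(t/X)^{\eta X},\qquad\Big(\frac X{2\pi t}\Big)^n.
\]
Thus $|u(x)|\le2^{-n}(X/t)^{n/2}$ for large $X$. In particular $fu$ is summable.

The Fourier transform of $u$ on $\R^d$ is supported on the segment $[-\rho,\rho]\mathbf 1$. Let $\varphi$ be a Schwartz function with $\varphi(0)=1$ and compactly supported Fourier transform. For small $\kappa>0$, the function $u(x)\varphi(\kappa x)$ is a Schwartz function with spectrum in $(-2\rho,2\rho)^d$. Hence $\sum_xf(x)u(x)\varphi(\kappa x)=0$. Letting $\kappa\to0$, we obtain
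\[
|f(0)|\le2^{-n}\sum_{|j|>X}|f(\gamma_j)|\,(X/|j|)^{n/2}.
\]
The right side tends to $0$ as $X\to\infty$. This contradicts $f(0)\ne0$ and proves the claim.

By Lemma \ref{lem:poly}(ii), at least $\eta X/2$ points of $\Gamma$ lie on $Q$-lines through $0$. One of these lines contains at least $\eta X/(2Q^2)$ of them.

\emph{Step 2: finitely many lines.} Take $M$ points of $\Pi(\supp f)$, no two on a common $Q$-line. For large $X$, Step 1 gives $M$ distinct lines, one through each point. Counting the points of the projected path on these lines, we find
\[
M\eta X/(2Q^2)-M^2\le2X+O(1).
\]
Hence $M\le4Q^2/\eta$. Taking a maximal family, we see that $\Pi(\supp f)$ is covered by finitely many $Q$-lines. This holds for every $a$. So on $\supp f$ each coordinate is one of finitely many affine functions of $s$, and $\supp f$ is covered by finitely many lines of $\R^d$.

\emph{Step 3: the lines are parallel.} We use Beurling's gap theorem \cite[Chapter VII.A]{Ko}. It states that a finite complex measure on $\R$ is zero if its Fourier transform vanishes on an interval and the measure itself vanishes on disjoint intervals $(a_i,b_i)$, $0<a_1<a_2<\cdots$, with $\sum_i((b_i-a_i)/a_i)^2=\infty$.

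Suppose that two nonparallel lines $\ell,\ell'$ of the cover each contain infinitely many points of $\supp f$. Write $\ell\cap\Z^d=x_0+\Z p$. Choose a polynomial $G$ that vanishes on all lines of the cover other than $\ell$, but not identically on $\ell$. Then $Gf$ is nonzero and supported on $\ell$, and its Fourier transform vanishes on an open set. So the nonzero sequence $g_j=(Gf)(x_0+jp)$ has polynomial growth, and its Fourier transform vanishes on an interval.

Let $z\in\ell'\cap\supp f$ be far from the origin. By \eqref{eq:path}, every $x\in\ell\cap\supp f$ satisfies
\[
|s(x)-s(z)|\ge\dist(z,\ell)\ge c|s(z)|.
\]
After replacing $j$ by $-j$ if necessary, $g$ therefore vanishes on intervals $(t_i,(1+c')t_i)$ with $t_i\to\infty$ and $c'>0$. Apply Beurling's theorem to $\sum_jg_j\varphi(\kappa j)\delta_j$, with a one-dimensional $\varphi$ as in Step 1 and small $\kappa$. Letting $\kappa\to0$ gives $g=0$, a contradiction.

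Thus all but finitely many points of $\supp f$ lie on finitely many lines with one primitive direction $p$. We cover the remaining points by lines with the same direction. After a unimodular change of variables, $p=e_1$ and $\hat f$ is a finite sum $\sum_yg_y(k_1)\ee(-y\cdot k'')$, where $k=(k_1,k'')$. If this sum vanishes on a nonempty open set $I\times V$, then each $g_y$ vanishes on $I$, because distinct characters are linearly independent on $V$. Hence $\supp\hat f$ has the form $Z\times\T^{d-1}$ and is flat. \qed

\subsection{Proof of Theorem \ref{thm:support} and Corollary \ref{cor:elastic}}
Every point of $\T^d$ is within $1/(2|p|)$ of any rational hyperplane with normal $p$. Therefore:
\begin{equation}\label{eq:compact}
\text{the rational hyperplanes inside a closed set $F\ne\T^d$ have finitely many normals.}
\end{equation}

\emph{Step 1: flatness.} Let $\mu$ be a weak-$*$ limit of measures $\mu_n=\sum_i|\hat f_{n,i}|^2dk$, where each sum is finite and each $f_{n,i}$ is supported on a finite path. We show that $F=\supp\mu$ is flat. We may assume $F\ne\T^d$. Let $k_*\in F$ and let $V$ be a ball around $k_*$. Choose smooth functions $\chi,\psi\ge0$ such that $\{\chi>0\}=\T^d\setminus F$, $\supp\psi\subset V$ and $\psi(k_*)>0$. Let $T_\chi,T_\psi$ be the convolution operators on $\Z^d$ with these multipliers. Their kernels decay faster than any power.

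Put $\kappa_n=1/n+\int\chi^2d\mu_n$, so that $\kappa_n\to0$. Since $\int\psi^2d\mu>0$, there is $C$ such that for all large $n$ some $f_n=f_{n,i}$ satisfies
\[
\|f_n\|^2+\kappa_n^{-1}\|T_\chi f_n\|^2<C\|T_\psi f_n\|^2.
\]
Let $\varrho(x)=c(1+|x|)^{-d-1}$ have sum $1$ over $\Z^d$. Averaging over the translates of $\varrho$, we find $x_n$ with
\[
\sum_x\varrho(x-x_n)\big(|f_n(x)|^2+\kappa_n^{-1}|T_\chi f_n(x)|^2\big)<C|T_\psi f_n(x_n)|^2.
\]
Translate and rescale $f_n$ so that $x_n=0$ and $T_\psi f_n(0)=1$. Then $|f_n|^2\le C/\varrho$. Along a subsequence, the orientations are constant and $f_n$ converges pointwise to a function $f$ of polynomial growth. By dominated convergence, $T_\chi f=0$ and $T_\psi f(0)=1$. So $\supp\hat f$ is contained in $F$ and meets $V$.

The support of $f$ is totally ordered for the coordinatewise order defined by the orientation. Hence it lies on a bi-infinite path. By Lemma \ref{lem:gap}, $F$ contains a rational hyperplane that meets $V$. We shrink $V$ and use \eqref{eq:compact} to obtain one that passes through $k_*$.

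By Lemma \ref{lem:sum} with $h=1$, this applies to limit rates. Their supports are symmetric because $R$ is even.

\emph{Step 2: sections.} Let $h_j\ge0$ be continuous, with $\{h_j>0\}$ equal to the open ball of radius $1/j$ around $k'$. By Lemma \ref{lem:sum} and Step 1, the measures $\int h_j(q)\,\K_\infty(\cdot,dq)$ have flat supports. These supports decrease, and their intersection is the section of $\supp\K_\infty$ at $k'$. A decreasing intersection of flat sets is flat by \eqref{eq:compact}. This proves (ii).

\emph{Step 3: the converse in (i).} Let $\mathcal P=\{p\cdot k=\tau\}$ be a rational hyperplane. Choose $\tau_n\in n^{-1}\Z\setminus\Z$ with $\tau_n\to\tau$. Put $f_n(jp)=\cos(2\pi j\tau_n)$ for $0\le j<n$, and $f_n=0$ elsewhere. This function has zero sum and is supported on a straight path. The Fourier coefficient of $|\hat f_n|^2/\|f_n\|^2$ at $jp$ is $\cos(2\pi j\tau_n)+O(|j|/n)$, and the coefficients outside $\Z p$ vanish. So these rates converge to the average of the uniform measures on $\mathcal P$ and $-\mathcal P$.

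Given a nonempty symmetric flat set $F$, choose a sequence of rational hyperplanes in $F$ with dense union. Combine the corresponding limits with weights $2^{-i}$. The limit rates of straight path controls form a closed convex set, so this gives a limit rate with support $F$.

\emph{Step 4: the corollary.} If $E$ is closed and $\Lambda_\infty(E)=1$, then by compactness some limit rate is supported in $E$. So $E$ contains a rational hyperplane.

Now suppose that $\omega$ is constant on no rational hyperplane. Then its oscillation on each of them exceeds $2\delta$, for one fixed $\delta>0$. For large normals this holds because the hyperplanes are nearly dense, and for the finitely many other normals it holds by compactness in $\tau$. If no $c>0$ worked, some limit kernel would be supported in $\{|\omega(k)-\omega(k')|\le\delta\}$. A nonempty section of its support would then contain no rational hyperplane, which contradicts (ii). \qed

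\subsection{Proof of Theorem \ref{thm:band}}
\emph{Step 1: reductions.} A slab of width $r'\ge r$ is covered by $O(r'/r)$ slabs of width $r$. Hence
\begin{equation}\label{eq:w}
w(r')\lesssim(r'/r)\,w(r),\qquad w(r)\gtrsim r.
\end{equation}
For small $\delta$, the flow of $\nabla\omega/|\nabla\omega|^2$ identifies $E_\delta$ with $\Sigma\times[-\delta,\delta]$. Its Jacobian is comparable to $1$, and it moves points by $O(\delta)$. So for $\delta\lesssim r\le1$,
\begin{equation}\label{eq:W}
\sup\{|E_\delta\cap T|:T\text{ a slab of width }r\}\asymp\delta\,w(r).
\end{equation}
Since $\omega$ is even and $\Omega$ is regular, $0\notin\Sigma$. Thus Lemma \ref{lem:adm}(ii) applies to $E_\delta$ with a fixed $\eta$. For the lower bounds, it suffices to bound $\Theta_\gamma(E_\delta)$ from below for a suitable path of length $n'=\lfloor(n-5)/2\rfloor$.

For the upper bounds, we reduce to paths of length at most $n$. This is needed only when $n=\lfloor1/\delta\rfloor<N$. Let $f$ be supported on a path, and let $f_i$, $i\in\Z$, be its restriction to the points with indices in $[i,i+n)$. By \eqref{eq:path},
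\[
\frac1n\sum_i|\hat f_i(k)|^2=\int_\T F_n(t)\,|\hat f(k+t\epsilon)|^2dt,\qquad\frac1n\sum_i\|f_i\|^2=\|f\|^2.
\]
For $|t|\le1/(2n)$ we have $E_\delta-t\epsilon\subset E':=E_{C\delta}$. Integration over $E'$ gives
\[
\int_{E_\delta}|\hat f|^2\le\frac{\pi^2}{4n}\sum_i\int_{E'}|\hat f_i|^2.
\]
Subpaths of straight paths are straight. By Lemma \ref{lem:sum}, it therefore suffices to bound $\Theta_\gamma(E')$ for paths of length at most $n$.

\emph{Step 2: straight paths.} Let $\gamma$ be straight, and let $v$ be a unit vector along its line. Write $\gamma_j=z+t_jv+y_j$ with $|y_j|\le5d$ and $|t_j|\le n$. Each unit interval contains $t_j$ for $O(1)$ indices $j$. Hence $g(\tau)=\sum_jc_j\ee(-t_j\tau)$ satisfies $\int_{-d}^d|g|^2\lesssim\sum|c_j|^2$, as one sees by inserting a smooth cutoff and using Schur's test. Divide $[-d,d]$ into intervals $I$ of length $1/n$. Then
\[
\sum_I\sup_I|g|^2\lesssim\int_{-d}^d\big(n|g|^2+n^{-1}|g'|^2\big)\lesssim n\sum_j|c_j|^2.
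\]
By \eqref{eq:W},
\[
\int_{E'\cap[0,1]^d}|g(v\cdot k)|^2dk\lesssim\delta\,n\,w(1/n)\sum_j|c_j|^2.
\]
Expanding $\ee(-k\cdot y_j)$ in a power series over multi-indices $\nu$, we have on $[0,1]^d$
\[
|\hat f(k)|\le\sum_\nu\frac{(2\pi)^{|\nu|}}{\nu!}\Big|\sum_jf(\gamma_j)\,y_j^\nu\,\ee(-t_j\,v\cdot k)\Big|.
\]
Minkowski's inequality now gives $\Theta_\gamma(E')\lesssim\delta\,n\,w(1/n)$.

Conversely, fix a small $c>0$. By \eqref{eq:W} and a covering argument, some set
\[
T'=\{k:|k-k_0|\le c,\ |v\cdot(k-k_0)|\le c/n\}
\]
satisfies $|E_\delta\cap T'|\gtrsim\delta\,w(1/n)$. Take a path of length $n'$ that starts at $0$ and stays within $\sqrt d$ of $\R v$, and put $f(\gamma_j)=\ee(k_0\cdot\gamma_j)$. On $T'$ all the phases $(k-k_0)\cdot\gamma_j$ are small, so $|\hat f|\ge(n'+1)/2$. Hence $\Theta_\gamma(E_\delta)\gtrsim\delta\,n\,w(1/n)$. This proves the first claim in (i).

\emph{Step 3: general paths.} Put $I(D)=\int_{E'}\ee(D\cdot k)\,dk$. Then $\Theta_\gamma(E')$ is the norm of the matrix $(I(\gamma_i-\gamma_j))_{i,j}$. By \eqref{eq:path} and Schur's test,
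\begin{equation}\label{eq:schur}
\Theta_\gamma(E')\le|E'|+2\sum_{m=1}^n\ \max_{|D|_1=m}|I(D)|.
\end{equation}

We estimate $I(D)$ by the method of \cite{BGZZ}, using the following facts. In a bounded subanalytic family of sets of dimension at most $d-1$, the $(d-1)$-dimensional area is a polynomial in globally subanalytic functions of the parameters and their logarithms \cite{CLR}. It is therefore definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{DMM}. A definable function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded in a definable family \cite[Chapters 3 and 7]{vdD}.

Let $v=D/|D|$, and let $\varrho(t)$ be the area of $E'\cap[0,1]^d\cap\{v\cdot k=t\}$. Since $\hat\sigma$ is analytic, these facts apply with parameters $(\delta,v,t)$. So, outside a finite set, $\varrho$ is a sum of $O(1)$ nonnegative functions $\varrho_i$, each monotone on an interval and zero elsewhere. With $h=1/(2|D|)$,
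\[
\Big|\int\varrho_i(t)\ee(|D|t)\,dt\Big|\le\frac12\int|\varrho_i(t+h)-\varrho_i(t)|\,dt\le\sup_\tau\int_\tau^{\tau+h}\varrho .
\]
The last inequality holds because the difference changes sign at most once. By \eqref{eq:W}, $|I(D)|\lesssim\delta\,w(1/m)$ when $|D|_1=m\le n$. Thus
\begin{equation}\label{eq:sumw}
\Lambda_N(E_\delta)\lesssim\delta\sum_{m=1}^nw(1/m).
\end{equation}
By \eqref{eq:w}, the sum is $O(n\,w(1/n)\log n)$. This completes the proof of (i).

\emph{Step 4: proof of (ii).} For $d=2$, a tangent slab gives $w(r)\gtrsim r^{1/2}$. For $d=3$, near a point of zero curvature, $\Sigma$ is a graph of height $O(u_1^2+|u|^3)$ over its tangent plane. The rectangle $|u_1|\le cr^{1/2}$, $|u_2|\le cr^{1/3}$ gives $w(r)\gtrsim r^{5/6}$.

The function $w$ is positive and definable, as the supremum of a definable family. Hence $rw'(r)/w(r)$ has a limit in $[0,\infty]$ as $r\to0$. This limit is also the limit of $\log w(r)/\log r$, so in both cases it is at most $5/6$. Therefore $r^{-9/10}w(r)$ is decreasing near $0$, and
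\[
w(1/m)\lesssim(n/m)^{9/10}\,w(1/n)\qquad(1\le m\le n).
\]
The sum in \eqref{eq:sumw} is then $O(n\,w(1/n))$, which proves (ii).

\emph{Step 5: nonvanishing curvature.} For small $\delta_0$, all the level surfaces in $E'$ have nonvanishing curvature. The coarea formula and stationary phase \cite[Chapter VIII, \S3]{St} give $|I(D)|\lesssim\delta|D|^{-(d-1)/2}$. With \eqref{eq:schur}, this proves the upper bounds for $\Lambda_N$ in (iii). For $d=2$ and $d\ge4$, the remaining bounds follow from (i) together with $w(r)\gtrsim r^{1/2}$ and $w(r)\gtrsim r$, respectively.

Let $d=3$. On each component of $\Sigma\subset\T^3$, the Gauss map is a local diffeomorphism of a compact surface. So it is a covering of the sphere, and hence a diffeomorphism. By the Gauss--Bonnet theorem the curvature is positive. Cover $\Sigma$ by finitely many small coordinate discs. On each disc, uniformly in the unit vector $v$, either the gradient of $v\cdot k$ is bounded below or one of the functions $\pm v\cdot k$ is uniformly convex. In both cases the set $\{|v\cdot k-\tau|\le r\}$ has area $O(r)$. In the second case this follows in polar coordinates about the minimum point, since the radial derivative is at least a constant times the radius. Thus $w(r)\asymp r$ and $\Lambda_N^\str(E_\delta)\asymp\delta$.

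\emph{Step 6: a random path in dimension three.} It remains to prove $\Lambda_N(E_\delta)\gtrsim\delta\log n$, and by Step 5 we may assume that $n$ is large. The Gauss map is onto, so some $k_0\in\Sigma$ has a normal parallel to $(1,1,1)$. Let $\gamma$ have $n'$ independent steps, each uniform in $\{e_1,e_2,e_3\}$. Put $f(\gamma_j)=\ee(k_0\cdot\gamma_j)$, $m=n'+1$, and $\zeta=\frac13\sum_a\ee(-q_a)$. For small $q\ne0$, summing a geometric series gives
\begin{equation}\label{eq:random}
\frac1m\mathbb E|\hat f(k_0+q)|^2=\frac{1-|\zeta|^2}{|1-\zeta|^2}-\frac2m\operatorname{Re}\frac{\zeta(1-\zeta^m)}{(1-\zeta)^2}\ge\frac{1-|\zeta|^2-4/m}{|1-\zeta|^2}.
\end{equation}
Suppose that $k_0+q\in E_\delta$ and $C_1n^{-1/2}\le|q|\le c_1$, where $C_1$ is large and $c_1$ is small. Then $\delta\le|q|^2$, and Taylor's formula for $\omega$ gives $|q_1+q_2+q_3|\lesssim|q|^2$. Consequently
\[
|1-\zeta|\lesssim|q|^2,\qquad1-|\zeta|^2=\frac49\sum_{a<b}\sin^2\pi(q_a-q_b)\gtrsim|q|^2.
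\]
So \eqref{eq:random} is at least $c|q|^{-2}$. For $r$ in the same range, the part of $E_\delta$ with $r\le|q|\le2r$ has volume at least $c\delta r^2$. Summing over dyadic $r$, we obtain
\[
\mathbb E\int_{E_\delta}\frac{|\hat f|^2}{\|f\|^2}\gtrsim\delta\log n.
\]
Some path achieves at least this mean, and Lemma \ref{lem:adm}(ii) finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:window}}
On a path of length $N$ we have $|\hat f|^2\le(N+1)\|f\|^2$. Hence $\Lambda_N(E)\le(N+1)|E|$. The function $f=\delta_0-\delta_{je_1}$ gives a straight control with $R=1-\cos(2\pi jk_1)$. Letting $j\to\infty$, we find $\Lambda_\infty^\str(E)\ge|E|$. This proves the first claim.

\emph{The construction.} Let $r$ be a large integer and let $L\ge2$ be even. Put
\[
M=r^2L,\qquad B=2M,\qquad v_j=B^j(re_1+je_2),\qquad\theta_j(k)=v_j\cdot k-\tfrac12\qquad(1\le j\le r),
\]
and define the closed symmetric set
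\[
G=\{k:\dist(\theta_j(k),\Z)\le1/L\text{ for all }j\}.
\]
A relation $\sum n_jv_j=0$ with integers $|n_j|<B$ is trivial, as one sees from the first coordinate.

\emph{A path that concentrates on $G$.} We have $(M-1)\sum_{i<j}v_i\le v_j$ coordinatewise. So the points $\sum n_jv_j$ with $0\le n_j<M$ are totally ordered, and they lie on a path of length at most $2rB^{r+1}$. Give them the values $f(\sum n_jv_j)=(-1)^{\sum n_j}$. Since $M$ is even, $f$ has zero sum. Its rate \eqref{eq:Rf} is $R=\prod_jF_M(\theta_j)$.

For $|i|<L$ we have $\int\ee(i\theta_j)R=1-|i|/M$. Hence
\[
\int\big(1-F_L(\theta_j)/L\big)R\le L/M=r^{-2}.
\]
The function $1-F_L(\theta)/L$ is nonnegative, and it is at least $3/4$ when $\dist(\theta,\Z)>1/L$. Summing over $j$ gives
\begin{equation}\label{eq:G1}
\int_GR\ge1-\frac4{3r}.
\end{equation}

\emph{Straight paths.} The nonnegative function $h=\prod_j(5/L)F_{L/2}(\theta_j)$ is at least $1$ on $G$. Its Fourier coefficients are bounded by $(5/L)^r$ and supported in $Y=\{\sum n_jv_j:|n_j|<L/2\}$. By Schur's test,
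\[
\Theta_\gamma(G)\le(5/L)^r\max_{x\in\gamma}\#\big(Y\cap(\gamma-x)\big).
\]
Let $\gamma$ be straight. Two distinct points of $Y\cap(\gamma-x)$ differ by a vector $z=\sum n_iv_i$ with $|n_i|<L$. Let $j$ be the largest index with $n_j\ne0$. Then
\[
|z-n_jv_j|\le L|v_j|/(B-1)\le r^{-2}|v_j|,\qquad|z|\ge r^2.
\]
So the line $\R z$ makes an angle $O(r^{-2})$ both with $\R v_j$ and with the line followed by $\gamma$. The lines $\R v_j$ make angles of at least $1/(2r)$ with each other. For large $r$, the index $j$ is therefore determined by $\gamma$. Distinct points of $Y\cap(\gamma-x)$ then have distinct $j$-th coefficients, so there are at most $L$ of them. By Lemma \ref{lem:sum},
\begin{equation}\label{eq:G2}
\Lambda_\infty^\str(G)\le5^rL^{1-r}.
\end{equation}

Given a large $N$, take $r=\lfloor\sqrt{\log N}\rfloor$, and let $L$ be the largest even integer with $2r(2r^2L)^{r+1}\le N-3$. Then $L^{r-1}=N^{1-o(1)}$ and $5^r=N^{o(1)}$. With $G_N=G$, the theorem follows from \eqref{eq:G1}, \eqref{eq:G2} and Lemma \ref{lem:adm}(i). \qed

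\subsection{Proof of Proposition \ref{prop:HPTT}}
Let $f$ satisfy \eqref{eq:M2} and $\|f\|=1$. By \eqref{eq:path}, $t\mapsto\hat f(k+t\epsilon)$ is a polynomial in $\ee(-t)$ with constant term $f(0)$. Jensen's formula gives $\int\log|\hat f|^2\ge-\log2$. We use concavity of the logarithm on $U$ and $\log t\le t$ outside $U$ to get
\[
-\log2\le|U|\log\Big(\frac1{|U|}\int_U|\hat f|^2\Big)+1.
\]
Thus $\int_U|\hat f|^2\ge|U|e^{-2/|U|}$. The rate of an admissible dual indices control is a convex combination of such functions $|\hat f|^2$.

For the field \eqref{eq:simple}, the column $y=0$ of the exchange is $-m_a$, and the column $y=D\ne0$ is $m_a(D)(\delta_0-\delta_{-D})$. Parseval's identity in $k'$ gives
\[
R(k)=\sum_a|\hat m_a(k)|^2+2\sum_{a,D}m_a(D)^2\big(1-\cos(2\pi D\cdot k)\big).
\]
The normalization is $\sum_a\|m_a\|^2=1/3$. The first sum has integral $1/3$ and the second is at most $4/3$, which proves the upper bound. The lower bound on $U$ follows from $\inf_{D\ne0}\int_U(1-\cos(2\pi D\cdot k))\,dk>0$.

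Finally, let $\psi$ be a real even trigonometric polynomial close in $L^2$ to the indicator function of $E$. Take $\hat m_1$ to be a real multiple of $i\psi(k)\sin(2\pi jk_1)$, and $m_a=0$ for $a\ne1$. Then $m_1$ is real and odd, and it is supported within a fixed distance of $\pm je_1$. For large $j$ the condition on $m(D)$ and $m(2D)$ holds. As $j\to\infty$, the normalized integral $\int_E|\hat m_1|^2$ tends to $\frac13\int_E\psi^2/\int\psi^2$, which can be made arbitrarily close to $1/3$. \qed

\appendix
\section{Example: the nearest neighbor lattice}

Let $\omega(k)^2=\omega_0^2+2\sum_a(1-c_a)$, where $c_a=\cos(2\pi k_a)$. The isofrequency surfaces are $\{\sum_ac_a=\lambda\}$. At a regular point, the Gaussian curvature is a nonzero multiple of
\[
\mathcal G=\sum_a(1-c_a^2)\prod_{b\ne a}c_b.
\]
Translation by $(\frac12,\dots,\frac12)$ exchanges $\lambda$ and $-\lambda$.

For $d=2$, $\mathcal G=\lambda(1-c_1c_2)$ does not vanish when $0<|\lambda|<2$. The level $\lambda=0$ is not regular. It is the union of the two rational lines $k_1\pm k_2=\frac12$, so Theorem \ref{thm:support} gives $\Lambda^\str_\infty(E_\delta)=1$.

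For $d=3$ and $|\lambda|<1$, $\mathcal G$ vanishes at $(c_1,c_2,c_3)=(0,0,\lambda)$. For $1<\lambda<3$ we have $\mathcal G>0$. This is immediate when all $c_a\ge0$. If $c_3=-t<0$, put $u=c_1+c_2-1$. Then $c_1c_2\ge u>t$, and
\[
\mathcal G=(1-t^2)c_1c_2-t(1+u)(1-c_1c_2)\ge(u-t)(1+ut)>0.
\]

Theorem \ref{thm:band} with $N=\infty$ now gives the following orders as $\delta\to0$, for fixed $\lambda$.
\[
\begin{array}{|c|c|c|}
\hline
&\text{all paths}&\text{straight paths}\\
\hline
d=2,\ \lambda=0&1&1\\
d=2,\ 0<|\lambda|<2&\delta^{1/2}&\delta^{1/2}\\
d=3,\ |\lambda|<1&w(\delta)&w(\delta)\\
d=3,\ 1<|\lambda|<3&\delta\log(1/\delta)&\delta\\
\hline
\end{array}
\]

For $d\ge3$ and any primitive $p$, there is an index $a$ such that none of $e_a$, $2e_a$ and $e_a\pm e_b$ ($b\ne a$) belongs to $\Z p$. On a hyperplane with normal $p$, the term $\ee(k_a)$ in $\omega^2$ is then nonconstant and cannot be cancelled by the other terms. So $\omega$ is constant on no rational hyperplane. By Corollary \ref{cor:elastic}, a fixed positive fraction of the collisions changes the frequency by a fixed positive amount, for every path control of every range.

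\end{document}
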